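\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}

\begin{document}
\title{A Short Proof of Strong Consistency for Resilient Distributed Estimation with Saturated Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the strong consistency theorem of Chen, Kar, and Moura for \textbf{SAGE}, a distributed estimator that withstands arbitrary corruption of some of its measurement streams. The proof consists of two short lemmas. The first bounds the disagreement among the agents by looking back over a single time window. The second uses only the signs of the saturated innovations to show that the average error is absorbed by a shrinking ball. The original statement admits step sizes whose total length is finite, and we show that it is false for every such choice. We prove it for all other choices, under a weaker resilience condition and with an error bound of the order of the saturation threshold. Neither this condition nor this order can be improved.
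\end{abstract}

\section{Introduction}\label{sect: intro}
Devices in a sensor network often need a common estimate of a quantity that none of them observes in full. If an adversary falsifies some of their readings, then cooperation spreads the damage to every device. The Saturating Adaptive Gain Estimator (\textbf{SAGE}) of Chen, Kar, and Moura~\cite{SAGE} contains this damage by clipping each measurement residual at a decaying threshold. The main result of~\cite{SAGE}, its Theorem~1, asserts that every agent recovers the parameter almost surely (a.s.), at a polynomial rate, when the uncompromised measurements are sufficiently redundant.

In this paper, we ask how little is needed to prove that theorem. We find that Kolmogorov's strong law, the Borel--Cantelli lemma, and the expansion of one square suffice.

\subsection{Literature Review}
The proof in~\cite{SAGE} treats \textbf{SAGE} as a linear recursion with state-dependent gains. It uses eight lemmas, four of which are quoted from earlier papers. After establishing consensus, it constructs an auxiliary threshold and shows that the average error, once below this threshold, stays there. For paths that never get below it, a nonlinear comparison system bounds the error, this bound yields a lower bound on the gains, and another scalar recursion supplies the rate.

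The same authors extend the theorem to field estimation in~\cite{SAFE}, again through a lower bound on the gains and auxiliary recursions. Reference~\cite{SAFE} also imposes a restriction on the step sizes that is absent from~\cite{SAGE}; we return to it in Section~\ref{sect: algorithm}. These are the two proofs of the theorem that we know. Related clipped recursions are analyzed for median consensus in~\cite{Median} and for optimization over a fixed graph in~\cite{YuKar}.

A separate line of work studies estimation by $\ell_1$ minimization, where exact recovery is governed by a null space property~\cite{CandesTao, Fawzi}; reference~\cite{HanMoXie} treats more general convex losses. Under this property, Ganesh, Reiffers-Masson, and Thoppe~\cite{Ganesh} prove a.s.\ convergence of a sign-based recursion at a central server, using differential inclusions. Roy et al.~\cite{Roy} obtain rates in expectation for averaged iterates of a projected version. These two papers do not treat \textbf{SAGE} or peer-to-peer networks, but they are the closest precedent for our argument. Our margin~\eqref{eqn: kappa} is their margin for one fixed attack set, up to normalization, and our inequality~\eqref{eqn: drift} is a counterpart, for saturated innovations, of~\cite[Lemma~3.3]{Roy}.

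We borrow three further ideas. The split into disagreement and average error, and the use of a ball that shrinks with the threshold, come from~\cite{SAGE}. Expanding the squared error is the classical analysis of the subgradient method~\cite{Polyak}. Bounds on products of random averaging matrices are standard in gossip algorithms and in optimization over random networks~\cite{Boyd, Lobel}.

\subsection{Summary of Contributions}
We prove the theorem of~\cite{SAGE} without using any of its lemmas. Two observations account for the savings.

First, the gains never need to be estimated. When the error seen by an uncompromised stream exceeds twice the threshold, that stream is saturated and pushes the estimate in the correct direction at full strength. This gives a single inequality, valid for errors of every size. It replaces the auxiliary threshold, the two classes of sample paths, the boundedness argument, and the scalar recursions.

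Second, consensus needs no theory of random recursions. There is a time window long enough for the network to forget its past, yet so short that the innovations accumulated within it are negligible. We take expectations only of functions of the graphs, so the adversary may even know the future.

The same proof gives a weaker resilience condition and a better rate than~\cite{SAGE}, and we show that both are sharp.

Section~\ref{sect: background} sets up the model, and Section~\ref{sect: algorithm} states the algorithm and the results. Section~\ref{sect: converge} contains the entire consistency proof. Sections~\ref{sect: resilience} and~\ref{sect: examples} give converse results and examples, and Section~\ref{sect: conclusion} concludes.

\section{Background}\label{sect: background}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\preceq$ for the semidefinite order, and $z^+$ for $\max(z,0)$. The matrix $\Pi = I_N - \frac{1}{N}\mathbf{1}\mathbf{1}^\T$ projects orthogonally onto the complement of the all-ones vector $\mathbf{1}$. The Laplacian $L$ of a simple undirected graph on $N$ vertices is symmetric and satisfies $L\mathbf{1}=0$ and $0 \preceq L \preceq N I_N$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$.

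\subsection{Measurement and Communication Model}
There are $N$ agents and $P$ scalar measurement streams. The sets $\mathcal{P}_1,\dots,\mathcal{P}_N$ partition $\{1,\dots,P\}$, and agent $n$ owns the streams in $\mathcal{P}_n$. At time $t=0,1,\dots$, stream $p$ reports
\begin{equation}\label{eqn: measurement}
y^{(p)}(t) = h_p^\T\theta^* + w^{(p)}(t) + a^{(p)}(t),
\end{equation}
where $\theta^*\in\mathbb{R}^M$ is the unknown parameter, $w^{(p)}(t)$ is noise, and $a^{(p)}(t)$ is the attack. The agents communicate over a random simple undirected graph with Laplacian $L(t)$, in which agent $n$ has the set of neighbors $\Omega_n(t)$.

\begin{assumption}\label{ass: noise}
For each $p$, we have $\|h_p\|=1$, and the sequence $\{w^{(p)}(t)\}_{t\geq0}$ is independent and identically distributed (i.i.d.) with zero mean and finite variance.
\end{assumption}

\begin{assumption}\label{ass: graph}
The matrices $L(t)$ are i.i.d., and the second smallest eigenvalue $\lambda_2$ of $\overline{L}=\E[L(t)]$ is positive.
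\end{assumption}

\noindent Both assumptions are made in~\cite{SAGE}, and both are in force throughout this paper.

\subsection{Attack Model}
The adversary controls a set $\A$ of streams, and $\N$ is the complement of $\A$. For $p\in\N$, we have $a^{(p)}(t)=0$ at all times. For $p\in\A$, the values $a^{(p)}(t)$ are unrestricted. In particular, they may depend on all past and future noises and graphs.

\section{\textbf{SAGE} and Its Strong Consistency}\label{sect: algorithm}
\subsection{Algorithm Description}
Let $\overline{y}^{(p)}(t)$ and $\overline{w}^{(p)}(t)$ be the averages of $y^{(p)}(j)$ and $w^{(p)}(j)$ over $j=0,\dots,t$. Agent $n$ keeps an estimate $x_n(t)$, with $x_n(0)=0$. For each $p\in\mathcal{P}_n$, it forms the innovation and its normalized, clipped version,
\begin{align}
r_p(t) &= \overline{y}^{(p)}(t) - h_p^\T x_n(t),\label{eqn: innovation}\\
v_p(t) &= \max\big(-1,\min\left(1, r_p(t)/\gamma_t\right)\big).
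\end{align}
It then sets
\begin{equation}\label{eqn: update}
\begin{split}
x_n(t+1) = x_n(t) &- \beta_t\sum_{l\in\Omega_n(t)}\big(x_n(t)-x_l(t)\big)\\
&+ \alpha_t\gamma_t\sum_{p\in\mathcal{P}_n} v_p(t)h_p.
\end{split}
\end{equation}
This is exactly the update of~\cite{SAGE}, whose gains $k_p(t)=\min(1,\gamma_t/|r_p(t)|)$ satisfy $k_p(t)r_p(t)=\gamma_tv_p(t)$. The weights and the threshold are
\begin{equation*}
\alpha_t=\frac{a}{(t+1)^{\tau_1}},\quad \beta_t=\frac{b}{(t+1)^{\tau_2}},\quad \gamma_t=\frac{\Gamma}{(t+1)^{\tau_\gamma}},
\end{equation*}
where, as in~\cite{SAGE}, we always assume $a,b,\Gamma>0$ and
\begin{equation}\label{eqn: exponents}
0<\tau_2<\tau_1<1,\quad 0<\tau_\gamma<\min\left(\tfrac12,\tau_1-\tau_2\right).
\end{equation}

\subsection{Main Results}
The resilience condition of~\cite{SAGE} is
\begin{equation}\label{eqn: resilience}
\lambda_{\min}(\mathcal{G}_\N)>\Delta_\A,
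\end{equation}
where
\begin{equation*}
\mathcal{G}_\N=\sum_{p\in\N}h_ph_p^\T,\qquad \Delta_\A=\max_{\|v\|_\infty\leq1}\Big\|\sum_{p\in\A}v_ph_p\Big\|.
\end{equation*}
We work with the margin
\begin{equation}\label{eqn: kappa}
\kappa=\min_{\|u\|=1}\Big(\sum_{p\in\N}|h_p^\T u|-\sum_{p\in\A}|h_p^\T u|\Big).
\end{equation}

\begin{theorem}[Strong Consistency]\label{thm: main}
Let $\tau_1+\tau_\gamma\leq1$. Suppose that~\eqref{eqn: resilience} holds or, more generally, that $\kappa>0$. Then, a.s., every agent $n$ satisfies
\begin{equation}\label{eqn: rate}
\limsup_{t\to\infty}\frac{\|x_n(t)-\theta^*\|}{\gamma_t}\leq\frac{9P}{\kappa}.
\end{equation}
In particular, for every $0\leq\tau_0<\tau_\gamma$,
\begin{equation}\label{eqn: consistency}
\mathbb{P}\Big(\lim_{t\to\infty}(t+1)^{\tau_0}\|x_n(t)-\theta^*\|=0\Big)=1.
\end{equation}
\end{theorem}

Theorem~1 of~\cite{SAGE} asserts~\eqref{eqn: consistency} under~\eqref{eqn: resilience} for $0\leq\tau_0<\min(\tau_\gamma,\frac12-\tau_\gamma)$, a range contained in ours. Its statement does not include the condition $\tau_1+\tau_\gamma\leq1$. Its proof, however, applies~\cite[Lemma~5]{SAGE} with an exponent $\delta_1=\tau_1+\tau_\gamma$ that the lemma requires to be less than one, and the later paper~\cite{SAFE} assumes $\tau_1+\tau_\gamma<1$ explicitly.

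Part~1 of the next theorem shows that the assertion fails for every choice of weights with $\tau_1+\tau_\gamma>1$. Thus, Theorem~\ref{thm: main} covers \textit{all} weights for which the theorem of~\cite{SAGE} is true, including the boundary case $\tau_1+\tau_\gamma=1$.

\begin{theorem}[Sharpness]\label{thm: sharp}
The following statements hold.
\begin{enumerate}
\item If $\tau_1+\tau_\gamma>1$, then $R=\frac{P}{N}\sum_{t\geq0}\alpha_t\gamma_t$ is finite. With or without an attack, a.s., every agent has $\liminf_t\|x_n(t)-\theta^*\|\geq\|\theta^*\|-R$.
\item If $\kappa\leq0$, then there are a parameter $\theta^*$ and an attack on $\A$ for which, a.s., every agent has $\liminf_t\|x_n(t)-\theta^*\|\geq1$.
\item If $\tau_1+\tau_\gamma\leq1$ and $\A\neq\emptyset$, then there is an attack on $\A$ for which, a.s., no agent has $\|x_n(t)-\theta^*\|=o(\gamma_t)$.
\end{enumerate}
\end{theorem}

\section{Convergence Analysis: Proof of Theorem~\ref{thm: main}}\label{sect: converge}
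Let $\overline{x}_t=\frac1N\sum_n x_n(t)$. We show first that each agent is within $o(\gamma_t)$ of $\overline{x}_t$, and then that $\overline{x}_t$ is within $O(\gamma_t)$ of $\theta^*$.

\subsection{Resilient Consensus}
Let $Z_t$ be the $N\times M$ matrix with rows $(x_n(t)-\overline{x}_t)^\T$. The following lemma needs neither $\kappa>0$ nor $\tau_1+\tau_\gamma\leq1$.

\begin{lemma}\label{lem: consensus}
Almost surely, $\|Z_t\|=o(\gamma_t)$ for every attack.
\end{lemma}

\begin{IEEEproof}
Put $W_t=I_N-\beta_tL(t)$, which commutes with $\Pi$. Stacking~\eqref{eqn: update} in rows and multiplying by $\Pi$ gives
\begin{equation}\label{eqn: Z}
Z_{t+1}=W_tZ_t+\alpha_t\gamma_tU_t,\qquad \|U_t\|\leq P,
\end{equation}
where the bound holds because $\|v_p(t)h_p\|\leq1$ for each $p$. Fix $t_0$ with $N\beta_{t_0}\leq1$. For $t\geq t_0$, we have $0\preceq W_t\preceq I_N$, so~\eqref{eqn: Z} implies $\|Z_t\|=O(t)$.

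For $t\geq s\geq t_0$, let $\Phi_{t,s}=W_{t-1}\cdots W_s\Pi$, with $\Phi_{s,s}=\Pi$. Since $\Pi Z_s=Z_s$, iterating~\eqref{eqn: Z} from time $s$ gives
\begin{equation}\label{eqn: window}
\|Z_t\|\leq\|\Phi_{t,s}\|\,\|Z_s\|+P(t-s)\alpha_s\gamma_s.
\end{equation}
The matrix $\Phi_{t,s}$ is independent of $L(t)$, and its columns are orthogonal to $\mathbf{1}$. As $W_t^2\preceq W_t$,
\begin{align*}
\E\|\Phi_{t+1,s}\|^2&\leq\E\tr\big(\Phi_{t,s}^\T(I_N-\beta_t\overline{L})\Phi_{t,s}\big)\\
&\leq(1-\lambda_2\beta_t)\,\E\|\Phi_{t,s}\|^2.
\end{align*}
Because $\beta_t$ decreases and $\|\Pi\|^2\leq N$, it follows that
\begin{equation}\label{eqn: mixing}
\E\|\Phi_{t,s}\|^2\leq Ne^{-\lambda_2(t-s)\beta_t}.
\end{equation}

Now fix $\rho$ with $\tau_2<\rho<\tau_1$, and take $s=t-\lceil t^\rho\rceil$ for large $t$. Then $s/t\to1$ and $(t-s)\beta_t\sim bt^{\rho-\tau_2}$. By~\eqref{eqn: mixing} and Markov's inequality,
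\begin{equation*}
\mathbb{P}\big(\|\Phi_{t,s}\|>t^{-2}\big)\leq Nt^4e^{-\lambda_2(t-s)\beta_t},
\end{equation*}
which is summable in $t$. By the Borel--Cantelli lemma, a.s., $\|\Phi_{t,s}\|\leq t^{-2}$ for all large $t$. This event depends only on the graphs. On it,~\eqref{eqn: window} gives
\begin{equation*}
\|Z_t\|=O(t^{-1})+O(t^{\rho-\tau_1}\gamma_t),
\end{equation*}
and both terms are $o(\gamma_t)$.
\end{IEEEproof}

\subsection{Network Average Behavior}
Let $e_t=\overline{x}_t-\theta^*$ and $\eta_t=\alpha_t\gamma_t/N$. The consensus terms cancel when we average~\eqref{eqn: update} over the agents, so
\begin{equation}\label{eqn: e}
e_{t+1}=e_t+\eta_t\sum_{p=1}^Pv_p(t)h_p.
\end{equation}
Note that $\sum_t\eta_t=\infty$ exactly when $\tau_1+\tau_\gamma\leq1$. The next lemma is deterministic.

\begin{lemma}\label{lem: average}
Let $\kappa>0$ and $\tau_1+\tau_\gamma\leq1$, and put $g_t=9P\gamma_t/\kappa$. Consider any sample path on which
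\begin{equation}\label{eqn: honest}
r_p(t)=-h_p^\T e_t+o(\gamma_t)\quad\text{for all }p\in\N.
\end{equation}
Then $\|e_t\|\leq g_t$ for all large $t$.
\end{lemma}

\begin{IEEEproof}
Since $0<\tau_1<1$, we have $\eta_t=o(\gamma_t)$ and $g_t-g_{t+1}=O(\gamma_t/t)=o(\eta_t)$. Hence, for all large $t$, the remainders in~\eqref{eqn: honest} have magnitude at most $\gamma_t$, and
\begin{equation}\label{eqn: large}
P\eta_t\leq\gamma_t,\quad 2\kappa\eta_t\leq g_t,\quad g_t-g_{t+1}\leq\tfrac14\kappa\eta_t.
\end{equation}
We consider only such $t$.

Let $p\in\N$. If $|h_p^\T e_t|\geq2\gamma_t$, then the innovation saturates, and $v_p(t)=-\sgn(h_p^\T e_t)$. Otherwise, both $|h_p^\T e_t|$ and $v_p(t)h_p^\T e_t$ are less than $2\gamma_t$. In either case,
\begin{equation*}
v_p(t)h_p^\T e_t\leq-|h_p^\T e_t|+4\gamma_t.
\end{equation*}
For $p\in\A$, we have $v_p(t)h_p^\T e_t\leq|h_p^\T e_t|$. Summing over $p$ and using~\eqref{eqn: kappa}, we obtain
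\begin{equation}\label{eqn: drift}
\sum_{p=1}^Pv_p(t)h_p^\T e_t\leq-\kappa\|e_t\|+4P\gamma_t.
\end{equation}

Put $m_t=\max(\|e_t\|,g_t)$, so that $m_t\geq2\kappa\eta_t$. Squaring~\eqref{eqn: e} and applying~\eqref{eqn: drift} and~\eqref{eqn: large} yields
\begin{align*}
\|e_{t+1}\|^2&\leq\|e_t\|^2-2\kappa\eta_t\|e_t\|+8P\eta_t\gamma_t+P^2\eta_t^2\\
&\leq\|e_t\|(m_t-2\kappa\eta_t)+\kappa\eta_tg_t\\
&\leq m_t^2-\kappa\eta_tm_t\\
&\leq\big(m_t-\tfrac12\kappa\eta_t\big)^2.
\end{align*}
Take square roots and subtract $g_{t+1}\geq g_t-\frac14\kappa\eta_t$. The excess $d_t=(\|e_t\|-g_t)^+=m_t-g_t$ then satisfies
\begin{equation*}
d_{t+1}\leq\big(d_t-\tfrac14\kappa\eta_t\big)^+.
\end{equation*}
As $\sum_t\eta_t=\infty$, the excess reaches zero after finitely many steps and remains zero.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm: main}}
We use Kolmogorov's strong law in the following form~\cite[Ch.~IV, \S3]{Shiryaev}: if $\xi_0,\xi_1,\dots$ are independent with zero mean, $0<c_t\uparrow\infty$, and $\sum_t\E[\xi_t^2]/c_t^2<\infty$, then $c_t^{-1}\sum_{j=0}^t\xi_j\to0$ a.s.

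\begin{IEEEproof}
First,~\eqref{eqn: resilience} implies $\kappa>0$. Indeed, a unit vector $u$ has $|h_p^\T u|\leq1$ for all $p$, so
\begin{align*}
\sum_{p\in\N}|h_p^\T u|&\geq\sum_{p\in\N}(h_p^\T u)^2\geq\lambda_{\min}(\mathcal{G}_\N),\\
\sum_{p\in\A}|h_p^\T u|&=u^\T\sum_{p\in\A}\sgn(h_p^\T u)\,h_p\leq\Delta_\A.
\end{align*}

Next, since $\tau_\gamma<\frac12$, the strong law applies to $\xi_t=w^{(p)}(t)$ with $c_t=(t+1)\gamma_t$. It gives $\overline{w}^{(p)}(t)=o(\gamma_t)$ a.s. For $p\in\N\cap\mathcal{P}_n$, equations~\eqref{eqn: measurement} and~\eqref{eqn: innovation} give
\begin{equation*}
r_p(t)=-h_p^\T e_t+\overline{w}^{(p)}(t)-h_p^\T\big(x_n(t)-\overline{x}_t\big),
\end{equation*}
so~\eqref{eqn: honest} holds a.s.\ by Lemma~\ref{lem: consensus}. Lemmas~\ref{lem: consensus} and~\ref{lem: average} now show that, a.s.,
\begin{equation*}
\|x_n(t)-\theta^*\|\leq\|e_t\|+\|Z_t\|\leq\big(9P/\kappa+o(1)\big)\gamma_t.
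\end{equation*}
This is~\eqref{eqn: rate}. Finally,~\eqref{eqn: consistency} follows because $(t+1)^{\tau_0}\gamma_t\to0$ for $\tau_0<\tau_\gamma$.
\end{IEEEproof}

\section{Resilience Analysis: Proof of Theorem~\ref{thm: sharp}}\label{sect: resilience}
All three parts are read off from~\eqref{eqn: e}. The adversary can give $v_p(t)$, for $p\in\A\cap\mathcal{P}_n$, any value $c\in[-1,1]$. To do so, it chooses $y^{(p)}(t)$ so that $\overline{y}^{(p)}(t)=h_p^\T x_n(t)+c\gamma_t$, which requires no knowledge of the future.

\begin{IEEEproof}
By Lemma~\ref{lem: consensus}, it suffices to prove each claim with $e_t$ in place of $x_n(t)-\theta^*$.

1) The series defining $R$ converges because $\tau_1+\tau_\gamma>1$. We have $e_0=-\theta^*$ and $\|e_{t+1}-e_t\|\leq P\eta_t$, so $\|e_t\|\geq\|\theta^*\|-R$ for all $t$.

2) Let $u$ attain the minimum in~\eqref{eqn: kappa}, let $\theta^*=-u$, and let the adversary set $v_p(t)=\sgn(h_p^\T u)$ for $p\in\A$. Then $u^\T(e_{t+1}-e_t)\geq-\kappa\eta_t\geq0$. Hence $\|e_t\|\geq u^\T e_t\geq u^\T e_0=1$ for all $t$.

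3) Fix $q\in\A$. Let the adversary set $v_q(t)=1$, and $v_p(t)=0$ for all other $p\in\A$. Relation~\eqref{eqn: honest} holds a.s., since its derivation did not use $\kappa>0$. If also $\|e_t\|=o(\gamma_t)$, then $v_p(t)\to0$ for all $p\in\N$, and so $h_q^\T(e_{t+1}-e_t)=(1+o(1))\eta_t$. Since $\sum_t\eta_t=\infty$, this forces $h_q^\T e_t\to\infty$, a contradiction.
\end{IEEEproof}

\section{Examples}\label{sect: examples}
\subsection{Homogeneous Measurements}
Two agents, joined by a permanent link, each measure the scalar $\theta^*=5$ with $h_p=1$, and there is no attack. Let $a=b=\Gamma=1$, $\tau_1=0.9$, $\tau_2=0.1$, and $\tau_\gamma=0.4$. Then~\eqref{eqn: exponents} holds and~\eqref{eqn: resilience} reads $2>0$, so every hypothesis of~\cite[Theorem~1]{SAGE} is met. However, $R=\sum_{k\geq1}k^{-1.3}\leq13/3$. By Theorem~\ref{thm: sharp}, the error of each agent has limit inferior at least $2/3$.

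\subsection{Heterogeneous Measurements}
Suppose that each $h_p$ is a canonical basis vector, and that component $i$ is measured by $N_i$ uncompromised and $A_i$ compromised streams. The function minimized in~\eqref{eqn: kappa} is $\sum_i(N_i-A_i)|u_i|$, so $\kappa>0$ exactly when $N_i>A_i$ for every $i$. Condition~\eqref{eqn: resilience}, by comparison, reads $\min_iN_i>(\sum_iA_i^2)^{1/2}$. For instance, with $N_i=2$ and $A_i=1$ for all $i$, condition~\eqref{eqn: resilience} fails once $M\geq4$, while Theorem~\ref{thm: main} applies in every dimension.

\section{Conclusion}\label{sect: conclusion}
We have derived the strong consistency of \textbf{SAGE} from one window estimate for the disagreement and one descent inequality for the average error. Within the range~\eqref{eqn: exponents}, the estimator is consistent for all parameters and all attacks on $\A$ if and only if $\tau_1+\tau_\gamma\leq1$ and $\kappa>0$. Its error is then a.s.\ $O(\gamma_t)$, and a single compromised stream can prevent it from being $o(\gamma_t)$.

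\end{document}
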